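# A Re-Optimization Algorithm for the Two-Level Nested Logit Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how quickly an optimal assortment can be recomputed when products are added, removed, repriced or reweighted. Customers follow the two-level nested logit model with $m$ nests of at most $n$ products and dissimilarity parameters in $(0,1]$. On revenue-sorted input, the greedy algorithm of Li and Rusmevichientong spends $O(nm\log m)$ time on every instance. We spend this time once. Afterwards, any instance that differs in $t$ products is solved exactly in $t\,(nm)^{o(1)}$ time, and an optimal assortment is maintained through any sequence of changes in $\min\{m,n\}\,(nm)^{o(1)}$ worst-case time per change. Assortments are returned implicitly, by cutoffs. These bounds charge unit cost for real arithmetic, for powers, and for solving one monotone equation in one unknown. In this model, the second bound is optimal up to the subpolynomial factor. For integer weights, the equation solver can be dropped at the price of a factor logarithmic in the total weight.

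*Keywords:* revenue management, assortment optimization, nested logit model, sensitivity analysis, data structures, lower bounds

## 1. Introduction

A firm rarely chooses its assortment only once. Products sell out, prices move, and preference estimates are revised. Each such event produces an optimization problem that agrees with the previous one in almost all of its data. This paper asks how much of the earlier computation can be reused.

Assortment optimization under the multinomial logit model was solved in [1]. For the nested logit model [2], Davis, Gallego and Topaloglu [3] showed that revenue-ordered sets suffice within each nest, provided that the dissimilarity parameters are at most one and the no-purchase option lies outside the nests. Li and Rusmevichientong [4, Theorem 3.2] then gave a greedy algorithm with running time $O(nm\log m)$, which to our knowledge remains the best published bound. Later work treats deeper trees [5] and capacity constraints [6–8]. These algorithms start over when a product changes. The sensitivity analysis in [4] covers a common reduction of all revenues. The sublinear-time methods in [9, 10] are approximate and concern other choice models.

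In this paper, we strengthen the theorem of [4] from one instance to all nearby instances. Let

$$\Lambda=2^{C\sqrt{\log n}}\log^2(nm)=(nm)^{o(1)},$$

where $C$ is a sufficiently large absolute constant. In $O(nm\log m)$ time, our algorithm finds an optimal assortment and builds a data structure. It then solves any instance obtained by $t$ changes in $O(t\Lambda)$ time, or follows an unlimited sequence of changes in $O(\min\{m,n\}\Lambda)$ time per change (Theorem 3.5). The machine model is described below. The first instance is not solved faster than in [4], and the constants are large, so the contribution is asymptotic.

Recomputing only the nest that changed leads readily to $O(n\log nm)$ time per change. The difficulty is to avoid reading that nest, because one change moves the greedy index of every product of lower revenue. We show that, however a nest is cut into blocks, a small certificate confines the search to three blocks (Theorem 2.5). The certificate stays valid when products outside the blocks change. It generalizes the bridges of Overmars and van Leeuwen [11] from lines to curves that can cross three times; see [12] for recent work on dynamic envelopes and [13] for static searching with curved ranges. We compute certificates with a working-set argument in the style of Clarkson [14] and Chan [15], and we combine the nests by Megiddo's parametric search [16].

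As an application, we obtain the optimal revenue after every possible single stock-out in $(nm)^{1+o(1)}$ total time (Proposition 4.1). We also show that $\Omega(\min\{m,n\})$ operations per change are necessary in our model (Theorem 5.1). Under the online matrix-vector conjecture, a similar bound holds for finite-precision data with $m=n+1$ (Theorem 5.2).

**Problem Description.** There are $m\ge2$ nests, each with at most $n\ge2$ products. Product $j$ of nest $i$ has revenue $r_{ji}\ge0$ and preference weight $v_{ji}>0$. Nest $i$ has dissimilarity parameter $\tau_i\in(0,1]$, and the no-purchase option has weight $v_0>0$. Products are numbered in nonincreasing order of revenue within each nest, and the initial instance is given in this order. For a set $S$ of products in a nest, let $V(S)$ be the sum of their weights, and let $W(S)$ be the sum of weight times revenue. An assortment $\boldsymbol S=(S_1,\dots,S_m)$ earns

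$$\mathsf{Rev}(\boldsymbol S)=\frac{\sum_i V(S_i)^{\tau_i-1}W(S_i)}{v_0+\sum_i V(S_i)^{\tau_i}},$$

where empty sets contribute zero. Let $Z^*=\max_{\boldsymbol S}\mathsf{Rev}(\boldsymbol S)$. We say that a nest has *cutoff* $j\ge0$ if it offers $[1,j]=\{1,\dots,j\}$.

A *change* inserts a product, deletes a product, alters the revenue or weight of a product, or resets $v_0$. We treat an alteration as a deletion followed by an insertion. The parameters $\tau_i$ are fixed, and no nest ever exceeds $n$ products. To *solve* an instance is to output $Z^*$ and to fix an optimal assortment whose cutoff in any requested nest can be reported in $O(\log n)$ time.

**Model of Computation.** As in [4], arithmetic, comparisons and the powers $x^{\tau_i}$ cost one unit each. We also charge one unit for an operation FIT, which solves the monotone equation (2) below. If the $\tau_i$ are rationals with bounded denominators, this amounts to finding a root of a polynomial of bounded degree. Proposition 4.3 removes FIT when the weights are integers.

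## 2. Certificates for the Optimal Assortments

Define

$$H_i(z)=\max_{S_i}\;V(S_i)^{\tau_i-1}\big(W(S_i)-zV(S_i)\big),\qquad \Phi(z)=\sum_iH_i(z)-v_0z,$$

where the empty set has value zero. When the nest is clear, we drop $i$ and write $\sigma=1-\tau$, $x_j=V([1,j])$ and $y_j=W([1,j])$. The first lemma is known [3, 6]. We include a proof because we need its geometric form.

**Lemma 2.1 (Decomposition).** *The function $\Phi$ is strictly decreasing, and its root is $Z^*$. An assortment is optimal if and only if each $S_i$ attains $H_i(Z^*)$. For every real $z$, some set $[1,j]$ with $j\ge0$ attains $H(z)$, and*

$$H(z)=\min\{c\ge0:\ zx_j+cx_j^{\sigma}\ge y_j\ \text{ for all }j\ge1\}.\tag{1}$$

*Proof.* Each $H_i$ is nonincreasing, and $\mathsf{Rev}(\boldsymbol S)-z$ has the sign of $\sum_iV(S_i)^{\tau_i-1}(W(S_i)-zV(S_i))-v_0z$. This gives the first two claims.

Let $c$ be the right side of (1), which is the best value of a set $[1,j]$. The concave function $zx+cx^\sigma$ lies on or above the origin and the points $(x_j,y_j)$, and hence on or above the polygonal line through them. Because revenues are sorted, every point $(V(S),W(S))$ lies on or below this line. So no set has value greater than $c$. □

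Inserting a product translates all later points $(x_j,y_j)$ by a common vector. We therefore enlarge the family of functions in (1) so that it can absorb translations. For the rest of this section, fix $\sigma\in(0,1)$. Let $\psi_a(x)=(x+a)^\sigma$ for $0\le a<\infty$, and let $\psi_\infty(x)=-x^2$. A *curve* with *offset* $a\in[0,\infty]$ is a function

$$q(x)=\alpha+\beta x+c\,\psi_a(x)\quad(x>0),\qquad \alpha,\beta\in\mathbb R,\quad c\ge0.$$

We store the offset with the curve and write $a_q$ and $c_q$ for its parameters. The next lemma is a zero-counting argument of the kind used for Chebyshev systems [17].

**Lemma 2.2 (Sign Rule).** *Let $p$ and $q$ be curves with $a_p\ge a_q$, and let $d=p-q$.*

*(i) The derivative $d''$ is a positive function times a function $e$ that is constant or strictly decreasing.*

*(ii) If $d(u_1)\le0\le d(u_2)$ and $d(u_3)\le0\le d(u_4)$ for some $u_1<u_2<u_3<u_4$, then $d\equiv0$.*

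*(iii) If $a_p=a_q$ and $d$ has three zeros, then $d\equiv0$.*

*Proof.* Let $\rho_a=-\psi_a''>0$. Then $d''=\rho_{a_p}e$, where $e=c_q\rho_{a_q}/\rho_{a_p}-c_p$. If $a_p=a_q$, then $e$ is constant. Otherwise, $\rho_{a_q}/\rho_{a_p}$ equals $((x+a_p)/(x+a_q))^{2-\sigma}$ when $a_p<\infty$, and is a positive multiple of $(x+a_q)^{\sigma-2}$ when $a_p=\infty$. Both are strictly decreasing, which proves (i).

In (ii), the mean value theorem gives three points, from left to right, at which $d'\ge0$, $d'\le0$ and $d'\ge0$. A second application gives $\eta_1<\eta_2$ with $e(\eta_1)\le0\le e(\eta_2)$. By (i), $e\equiv0$. So $d$ is affine, and the four inequalities force $d\equiv0$.

In (iii), Rolle's theorem shows that the constant $e$ is zero. So $d$ is affine and has three zeros. □

A *chain* is a finite set of points with positive abscissae on the graph of a concave function. The points $(x_j,y_j)$, $j\ge1$, form a chain. Subsets $G_1,G_2,\dots$ of a chain are *ordered* if they are nonempty and each lies strictly to the left of the next. The *range* of a set is the smallest interval containing its abscissae. A curve $q$ *covers* a point $(x,y)$ if $q(x)\ge y$, and it covers a set if it covers all of its points. It *touches* a set if it passes through one of its points.

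**Interpolation.** Let brackets denote second divided differences, and let $y[\cdot]$ denote those of the ordinates. Through three points of a chain with abscissae $u_1<u_2<u_3$, there is exactly one curve with a given offset $a$. Its coefficient is $c=y[u_1,u_2,u_3]/\psi_a[u_1,u_2,u_3]\ge0$. Its value at any fixed $x$ is continuous in $a\in[0,\infty]$, because $\psi_a$ tends to $\psi_\infty$ after we subtract an affine function and rescale.

Given four points of a chain, FIT returns a curve through them or reports that there is none. By Lemma 2.2(ii), such a curve is unique as a function. If the first three points are collinear, the only candidate is their line, to which we assign offset 0. Otherwise, the offset solves

$$\frac{\psi_a[u_2,u_3,u_4]}{\psi_a[u_1,u_2,u_3]}=\frac{y[u_2,u_3,u_4]}{y[u_1,u_2,u_3]}.\tag{2}$$

The left side is continuous in $a$. It is injective by Lemma 2.2, and hence monotone.

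A *tangent* of three ordered sets is a curve that covers and touches all three. A *support* of ordered sets $G_1,\dots,G_4$ is a curve $q$ that

- covers all four sets and touches $G_2$ and $G_3$;
- touches $G_1$ unless $a_q=0$;
- touches $G_4$ unless $a_q=\infty$.

For a tangent or a support, we fix one touched point in each set that it is required to touch, and we call these points its *contacts*. Part (i) of the next lemma is an analogue of known results on common tangent planes of separated sets [18].

**Lemma 2.3 (Existence and Uniqueness).**

*(i) Three ordered sets have a tangent with any prescribed offset.*

*(ii) Four ordered sets have a support.*

*(iii) Let $q^*$ be a support of $G_1,\dots,G_4$, and let $q$ be a support of nonempty subsets $X_l\subseteq G_l$. If $q$ covers the contacts of $q^*$, then $q\equiv q^*$. The same holds for tangents with a common offset.*

*Proof.* We repeatedly use the following consequence of the intermediate value theorem. If two curves both touch a set, and each covers the point touched by the other, then they meet in the range of that set.

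(i) We use induction on the number of sets with more than one point. If there is none, we interpolate. Otherwise, let $|G_l|>1$. For $b\in G_l$, let $q_b$ be a tangent for the triple in which $\{b\}$ replaces $G_l$. Any two of these curves meet in the range of each of the other two sets. By Lemma 2.2(iii), they either coincide or do not meet in the range of $G_l$. So one of them is highest throughout that range, and it covers $G_l$.

(iii) Each of the two curves covers the contacts of the other. If their offsets are equal, they have contacts in three common sets, and Lemma 2.2(iii) applies. This settles the case of tangents as well. Otherwise, the support with the larger offset has contacts in $G_1$ and $G_3$, and the other has contacts in $G_2$ and $G_4$. Lemma 2.2(ii) then applies.

(ii) Let $L_a$ be the tangent of $G_1,G_2,G_3$ with offset $a$, and let $R_a$ be that of $G_2,G_3,G_4$. They are unique by (iii). Define

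$$\mathcal L=\{a:L_a\text{ covers }G_4\},\qquad\mathcal R=\{a:R_a\text{ covers }G_1\}.$$

An offset is in $\mathcal L$ exactly when the interpolant of some triple in $G_1\times G_2\times G_3$ covers all four sets. So $\mathcal L$ is closed in $[0,\infty]$, and likewise $\mathcal R$.

Suppose that $a$ is in neither set. Then $R_a-L_a$ is negative at a point of $G_1$ and positive at a point of $G_4$. It is nonnegative at the contact of $L_a$ in $G_2$ and nonpositive at the contact of $R_a$ in $G_3$. This contradicts Lemma 2.2(ii), so $\mathcal L\cup\mathcal R=[0,\infty]$.

If $0\in\mathcal R$, then $R_0$ is a support. If $\infty\in\mathcal L$, then $L_\infty$ is a support. Otherwise, both sets are nonempty, and by connectedness they share an offset $a$. Apply Lemma 2.2(ii) to $L_a-R_a$ at the contacts of $L_a$ in $G_1,G_3$ and those of $R_a$ in $G_2,G_4$. It shows that $L_a\equiv R_a$, so this curve covers and touches all four sets. □

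A support lets us discard one of its four sets without inspecting that set.

**Lemma 2.4 (Elimination).** *Let $q$ cover ordered sets $G_1,\dots,G_4$, and let $p$ be a curve. Suppose that*

*(a) $a_p\ge a_q$, and $q$ passes through given points of $G_2$ and $G_4$ that $p$ covers; or*

*(b) $a_p\le a_q$, and $q$ passes through given points of $G_1$ and $G_3$ that $p$ covers.*

*Then, from the signs of $(p-q)'$ and $(p-q)''$ at one of the given points, we can name a set $G_l$ that $p$ covers.*

*Proof.* Let $d=p-q$. In case (a), let $u_2<u_4$ be the abscissae of the given points, so that $d(u_2)\ge0$ and $d(u_4)\ge0$. By Lemma 2.2(i), $d''$ can change sign only from positive to negative.

If $d'(u_2)\le0<d''(u_2)$, then $d$ is convex, and hence nonincreasing, on $(0,u_2]$. Thus $p\ge q$ on this interval, and $p$ covers $G_1$.

Otherwise, there are two possibilities. If $d''(u_2)\le0$, then $d$ is concave on $[u_2,u_4]$. If $d''(u_2)>0$ and $d'(u_2)>0$, then $d'$ first increases and then possibly decreases, so it changes sign at most once, from positive to negative. In both cases, the minimum of $d$ on $[u_2,u_4]$ is at an endpoint. Thus $p\ge q$ on this interval, and $p$ covers $G_3$.

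In case (b), Lemma 2.2(i) applied to $q-p$ shows that $d''$ can change sign only from negative to positive. Let $u_3$ be the abscissa of the given point of $G_3$. The mirror image of the argument above shows that $p$ covers $G_4$ if $d'(u_3)\ge0$ and $d''(u_3)>0$, and that it covers $G_2$ otherwise. □

We can now state the certificate on which the algorithm rests.

**Theorem 2.5 (Localization).** *Let $G_1,\dots,G_s$ be ordered subsets of a chain. Store a support for every four of them, and let $Y$ be the set of all contacts. Given any curve $p$ that covers $Y$, we can select in $O(s)$ time at most three of the sets so that $p$ covers all the others.*

*Proof.* While at least four sets remain, take four of them and their support $q$. If $a_p\ge a_q$ and $a_q<\infty$, then case (a) of Lemma 2.4 applies. Otherwise, $a_p\le a_q$ and $a_q>0$, so case (b) applies. Discard the set named by the lemma. □

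## 3. A Re-Optimization Algorithm

The algorithm has two layers. The first stores each nest in a tree of certificates, from which $H_i(z)$ can be evaluated. The second finds the root of $\Phi$.

**Layer 1 (Nest Trees).** The products of a nest, in sorted order, are the leaves of a tree and have level 0. A node of level $k\ge1$ has between $2^k$ and $2^{k+1}$ children, all of level $k-1$. The root may have as few as two children. Nests with at most one product are trivial. A non-root node of level $k$ has at least $2^{k(k+1)/2}$ leaves, so the root has level $h=O(\sqrt{\log n})$.

We rebalance as in an $(a,b)$-tree [19], with degrees that grow with the level as in [20]. An overfull node is split evenly. An underfull node is merged with a sibling, and the result is split evenly if it is overfull. A root is created or removed when necessary. Thus an insertion or a deletion alters the subtrees of $O(1)$ nodes per level.

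Each node stores search keys and the partial sums, over its children, of $V$, $W$ and the number of products. If $\tau=1$, nothing else is needed, because $H(z)=\sum_jv_j(r_j-z)^+$ is evaluated by one descent. Assume from now on that $\tau<1$.

For a node $\mu$, let $P(\mu)$ be the chain of points $(x_j,y_j)$ formed from the products below $\mu$ alone. Each point carries its rank $j$. We do not store $P(\mu)$. It is the union of ordered translates of the chains of the children. If a child's chain is translated by $(x_0,y_0)$, then a curve $p$ in the coordinates of $\mu$ becomes $p(x+x_0)-y_0$ in the coordinates of the child. This is again a curve, with offset $a_p+x_0$. We perform these translations without further comment.

An internal node $\mu$ stores a support for every four of its children, together with the set $Y(\mu)$ of all contacts. For a leaf, $Y(\mu)$ is its single point. At level $k$, we have $|Y(\mu)|=2^{O(k)}$. These data are kept in the coordinates of $\mu$, so they remain valid when products outside its subtree change.

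PROBE$(\mu,p)$: Report the points of $Y(\mu)$. If $\mu$ is internal and $p$ covers $Y(\mu)$, call PROBE on the at most three children selected by Theorem 2.5.

**Lemma 3.1 (Probing).** *At a node $\mu$ of level $k$, PROBE takes $2^{O(k)}$ time. Suppose that $p$ fails to cover a point $b\in P(\mu)$. Then, for some node $\lambda$ on the path from $\mu$ to the leaf of $b$, the set $Y(\lambda)$ is reported and $p$ fails to cover it.*

*Proof.* At most $3^{k+1}$ nodes are visited, each in $2^{O(k)}$ time. If a node on the path is visited and $p$ covers its set $Y$, then the node is not the leaf of $b$. By Theorem 2.5, the next node on the path is also visited. So the last visited node on the path has the stated property. □

In particular, $p$ covers $P(\mu)$ if and only if it covers all reported points. The next lemma uses probes to compute supports without reading the underlying chains.

**Lemma 3.2 (Building a Node).** *If the data of all its proper descendants are available, the data of a node of level $k$ can be computed in $2^{O(k)}$ time.*

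*Proof.* There are $2^{O(k)}$ quadruples of children. Fix one, with translated chains $G_1,\dots,G_4$, and let $X_l$ initially contain the last point of $G_l$. In each round, do the following.

1. Compute a support $q$ of $X_1,\dots,X_4$.
2. Probe the four children with $q$. If $q$ covers all reported points, return $q$.
3. Otherwise, add the reported points to the corresponding sets $X_l$.

A returned curve covers every $G_l$, so it is a support of $G_1,\dots,G_4$.

To bound the number of rounds, fix a support $q^*$ of $G_1,\dots,G_4$. The paths from the children to its contacts contain at most $4k$ nodes. In a round that does not return, $q\not\equiv q^*$, so by Lemma 2.3(iii), $q$ fails to cover a contact of $q^*$. Lemma 3.1 then gives a node $\lambda$ on one of these paths such that $Y(\lambda)$ is reported and not covered. Since $q$ covers $X=\bigcup_lX_l$, the set $Y(\lambda)$ is not contained in $X$ before the round, and it is contained in $X$ afterwards. This happens at most once for each node. Hence there are at most $4k+1$ rounds, and $|X|=2^{O(k)}$ throughout.

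Step 1 is done by enumeration. We try the interpolants with offset 0 for $X_2\times X_3\times X_4$, the interpolants with offset $\infty$ for $X_1\times X_2\times X_3$, and the results of FIT for $X_1\times\dots\times X_4$. By Lemma 2.3(ii), one of them is a support. This takes $O(|X|^5)$ time. □

Call a routine with input $z$ *affine* if every number it computes is an affine function of $z$, with coefficients determined by the branches taken so far, and if it branches only on the signs of such numbers.

**Lemma 3.3 (One Nest).** *A nest tree can be built in $O(n)$ time. For some $T=2^{O(\sqrt{\log n})}$, an insertion or a deletion takes at most $T$ time, and an affine routine computes $H(z)$ and a cutoff attaining it in at most $T$ time.*

*Proof.* By Lemma 3.2, building the tree from the bottom up takes

$$2^{O(h)}+\sum_{k\ge0}n\,2^{-k(k+1)/2}\,2^{O(k)}=O(n)$$

time. After an insertion or a deletion, we rebuild the $O(1)$ altered nodes of each level from the bottom up. This takes $2^{O(h)}$ time.

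To evaluate $H(z)$, start with $X=\varnothing$. In each round, set

$$c=\max\Big\{0,\ \max_{(x,y)\in X}\frac{y-zx}{x^\sigma}\Big\},\qquad p(x)=zx+cx^\sigma,$$

and probe the root with $p$. Stop if $p$ covers all reported points, and otherwise add them to $X$. When we stop, (1) gives $c=H(z)$. The term that attains $c$ gives the cutoff.

In a round that does not stop, $c<H(z)$, so $p$ fails to cover a fixed point $b$ that attains $H(z)$. As in Lemma 3.2, the set $Y(\lambda)$ of a new node $\lambda$ on the path to $b$ then becomes contained in $X$. So there are at most $h+2$ rounds, each taking $2^{O(h)}$ time.

Finally, the terms in the definition of $c$ are affine in $z$. Once the largest has been identified, the values of $p$, $p'$ and $p''$ at any stored abscissa are affine in $z$. Offsets do not depend on $z$. So the routine is affine. □

**Layer 2 (Combining the Nests).** The upper concave envelope of the origin and the points $(x_j^\tau,x_j^{\tau-1}y_j)$ can be computed in $O(n)$ time, because the abscissae are sorted. If its edges have horizontal lengths $w$ and slopes $g$, then Lemma 2.1 gives

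$$H(z)=\sum_{\text{edges with }g>z}w\,(g-z).$$

The edges correspond to the lumped products of [4], and the slopes to their indices.

For each nest, we keep a *snapshot*: its edges, as last computed, in a sorted array with partial sums. Let $\bar H_i$ be the function that they define. All snapshot edges are also stored in one balanced search tree, keyed by $g$, with subtree sums of $w$ and $wg$. Affine routines then evaluate $\bar H_i(z)$ in $O(\log n)$ time and $\sum_i\bar H_i(z)$ in $O(\log nm)$ time.

A nest is *stale* if it has changed since its snapshot. To *refresh* it, we recompute its edges and replace them in the search tree, which takes $O(n\log nm)$ time. If $K$ is the set of stale nests, then

$$\Phi(z)=\sum_{i=1}^m\bar H_i(z)+\sum_{i\in K}\big(H_i(z)-\bar H_i(z)\big)-v_0z.\tag{3}$$

**Lemma 3.4 (Finding the Root).** *The current instance can be solved in $O((|K|+1)\Lambda)$ time.*

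*Proof.* The right side of (3) is evaluated by $2|K|+1$ independent affine routines. Each has $O(T+\log nm)$ steps, and together they take $O(|K|T+\log nm)$ time. By Lemma 2.1, one such evaluation compares a given number with $Z^*$.

Following [16], we run these routines in lockstep on the unknown input $z=Z^*$, storing affine functions by their coefficients. Each step asks for the signs at $Z^*$ of at most $2|K|+1$ affine functions. We sort the roots of the nonconstant ones and locate $Z^*$ among them by binary search. This uses $O(\log(|K|+2))$ evaluations of $\Phi$ and determines all the signs.

At the end, we know a cutoff attaining $H_i(Z^*)$ for each $i\in K$. We also know an affine function $B-Az$ that agrees with $\Phi$ at $Z^*$. The snapshot terms of the stale nests cancel in (3), so $A\ge v_0>0$, and $Z^*=B/A$. For $i\notin K$, a cutoff attaining $H_i(Z^*)$ is found on request by binary search in the snapshot. These cutoffs form an optimal assortment by Lemma 2.1.

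Since $|K|\le m$, the running time is

$$O\big((T+\log nm)\log(|K|+2)\,(|K|T+\log nm)\big)=O\big((|K|+1)\,T^2\log^2nm\big).\qquad\square$$

Putting the two layers together gives our main result.

**Theorem 3.5 (Re-Optimization).** *In the model of Section 1, a deterministic algorithm finds an optimal assortment of a revenue-sorted instance in $O(nm\log m)$ time. Within the same time, it builds a data structure that supports either of the following.*

*(a) Given any $t\ge1$ changes, it solves the changed instance and then returns to its original state, in $O(t\Lambda)$ time.*

*(b) Given an arbitrary online sequence of changes, it solves the current instance after each change in $O(\min\{m,n\}\Lambda)$ worst-case time.*

*Proof.* The nest trees and the snapshots take $O(nm)$ time. Merging the $m$ sorted lists of edges and building the search tree takes $O(nm\log m)$ time. Lemma 3.4 with $K=\varnothing$ then solves the instance, and the assortment can be listed in $O(nm)$ time.

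For (a), apply the changes to the nest trees in $O(tT)$ time. At most $t$ nests become stale, so Lemma 3.4 solves the new instance in $O(t\Lambda)$ time. Afterwards, undo all writes to memory.

For (b), apply each change to its nest tree. If $m\le n$, never refresh; since $|K|\le m$, Lemma 3.4 takes $O(m\Lambda)$ time. If $n<m$, refresh the changed nest at once and apply Lemma 3.4 with $K=\varnothing$. This takes $O(n\log nm+\Lambda)$ time. □

## 4. Sensitivity Analysis and Extensions

The value of a product to the firm is the loss in optimal revenue when the product becomes unavailable. Computing all these values by rerunning the greedy algorithm takes $O(n^2m^2\log m)$ time, and refreshing one nest at a time takes $O(n^2m\log nm)$ time. Theorem 3.5 reduces this to almost linear time. It also accommodates the revenue reductions studied in [4, Section 4].

**Proposition 4.1 (All Stock-Outs).** *The optimal revenues of all instances obtained by deleting one product can be computed in $O(nm\Lambda)$ total time. Moreover, any instance in Theorem 3.5 can be solved within the same time bound with all revenues reduced by a given $\delta\ge0$.*

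*Proof.* For the first claim, apply Theorem 3.5(a) with $t=1$ to every product. For the second, reducing all revenues by $\delta$ replaces $H_i(z)$ by $H_i(z+\delta)$. We therefore replace $v_0z$ by $v_0(z-\delta)$ in (3) and subtract $\delta$ from the root. The proof of Lemma 2.1 does not use the signs of the revenues. □

When the nests differ in size, we can choose between the two strategies of Theorem 3.5(b) separately for each nest.

**Proposition 4.2 (Unequal Nests).** *Suppose that the number of nests and the total number of products never exceed a given $N$. After $O(N\log N)$ preprocessing time, the instance can be solved after each change in $N^{1/2+o(1)}$ worst-case time.*

*Proof.* While a nest has more than $\sqrt N$ products, give it the empty snapshot $\bar H_i=0$ and keep it in $K$. Refresh every other nest whenever it changes. Then (3) holds, $|K|\le\sqrt N$, and each change inserts or deletes $O(\sqrt N)$ snapshot edges. Apply Lemmas 3.3 and 3.4 with $n$ and $m$ bounded by $N$. □

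Finally, for integer weights we need no operation beyond those used in [4].

**Proposition 4.3 (Integer Weights).** *Suppose that all $v_{ji}$ are integers and that the total weight of a nest never exceeds a given integer $U\ge2$. Then Theorem 3.5 holds without FIT, with initial time $O(nm\log(mU))$ and with $\Lambda$ replaced by $\Lambda\log U$.*

*Proof.* Let $A_\mu$ be $U$ minus the total weight below $\mu$. Call an offset *admissible* at $\mu$ if it is an integer in $[0,A_\mu]$. Offset 0 is admissible at the root, and an admissible offset stays admissible when translated to a child. We will probe only with admissible offsets.

Fix four children of $\mu$ and an admissible offset $a$. Run the loop of Lemma 3.2 on three of the children, with tangents of offset $a$ in place of supports. By Lemma 2.3(i) and (iii), the same analysis applies. Thus we obtain $L_a$ and $R_a$ using only interpolation. A probe of the remaining child decides whether $a\in\mathcal L$ or $a\in\mathcal R$, and at least one of these holds.

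If $0\in\mathcal R$, store $R_0$. Otherwise, if $A_\mu\in\mathcal L$, store $L_{A_\mu}$. In the remaining case, $0\in\mathcal L$ and $A_\mu\in\mathcal R$, with $A_\mu\ge1$. Bisection then finds an integer $a$ with $a\in\mathcal L$ and $a+1\in\mathcal R$, and we store both $L_a$ and $R_{a+1}$. Put the contacts of the stored curves in $Y(\mu)$.

For every admissible $a_p$, either a stored curve $R$ has offset at most $a_p$, or a stored curve $L$ has offset at least $a_p$. So Lemma 2.4 applies, and Theorem 2.5 holds for admissible offsets. The only effect on the running time is a factor $O(\log U)$ in Lemma 3.2. □

## 5. Lower Bounds

We now show that the factor $\min\{m,n\}$ in Theorem 3.5(b) cannot be removed. Both bounds use a *template* nest with $\tau=1/2$ and

$$v_j=2j-1,\qquad r_j=3n-\frac{3(2j-1)}4-\frac1{4(2j-1)},\qquad j=1,\dots,n.$$

The revenues exceed $n$, and consecutive revenues differ by more than 1. Summing gives $x_j=j^2$ and $y_j=j^2(3n-j)$. For $\ell=1,\dots,n$, let $z_\ell=3n-2\ell>0$. At $z=z_\ell$, cutoff $j\ge0$ has value

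$$j(2\ell-j)=\ell^2-(j-\ell)^2.\tag{4}$$

So cutoff $\ell$ beats every other cutoff by at least 1.

The first bound is unconditional. Its proof counts the square roots needed to form the outputs, an idea that goes back to Shamos and Yuval [21].

**Theorem 5.1 (Exact Computation).** *Consider a deterministic algorithm in the model of Section 1 that outputs $Z^*$ after each change. Whatever its preprocessing time, there are an instance with all $\tau_i=1/2$ and a sequence of $m+n$ changes on which it performs $\Omega(nm)$ operations. Hence some change takes $\Omega(\min\{m,n\})$ time.*

*Proof.* Start with $m$ template nests. Let $F_0$ be the field generated by the finitely many constants of the program and the numbers available after preprocessing. As $F_0$ is countable, we can choose arbitrarily small $\theta_1,\dots,\theta_m>0$ that are algebraically independent over it. Let $F=F_0(\theta_1,\dots,\theta_m)$. First change each $v_{1i}$ to $1+\theta_i$. Then set $v_0=m\ell^2/z_\ell$ for $\ell=1,\dots,n$ in turn, and let $Z_\ell$ be the corresponding output.

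If all $\theta_i$ were zero, (4) would give $Z_\ell=z_\ell$, with $\ell$ the unique best cutoff in every nest. By continuity, for small $\theta_i$ we have

$$v_0Z_\ell=\sum_{i=1}^m h_{i\ell},\qquad h_{i\ell}=\frac{y_\ell+\theta_ir_1-Z_\ell(\ell^2+\theta_i)}{\sqrt{\ell^2+\theta_i}}>0.\tag{5}$$

The $nm$ elements $\ell^2+\theta_i$ are pairwise non-associate irreducibles of $F_0[\theta_1,\dots,\theta_m]$. Their square roots therefore generate a Galois extension $E$ of $F$ of degree $2^{nm}$, whose automorphisms change the signs of these roots. Solving (5) for $Z_\ell$ shows that $Z_\ell\in E$.

Suppose that an automorphism fixes $Z_\ell$ and negates $\sqrt{\ell^2+\theta_i}$ exactly for $i\in I$. Applying it to (5) and subtracting gives $\sum_{i\in I}h_{i\ell}=0$, so $I=\varnothing$. Thus only the identity fixes all the outputs, and $F(Z_1,\dots,Z_n)=E$.

Now consider the field generated over $F$ by the numbers computed so far. Arithmetic does not enlarge it, and a square root at most doubles its degree. Equation (2) has the form $\sum_{l=1}^4\lambda_l\sqrt{u_l+a}=0$, with coefficients in this field that are not all zero. The functions $\sqrt{u_l+a}$ are linearly independent, so the product of the left side over all sign choices is a nonzero polynomial in $a$ of degree at most 8. Hence FIT also multiplies the degree by at most a constant. Reaching degree $2^{nm}$ requires $\Omega(nm)$ operations. Finally, $nm/(m+n)\ge\min\{m,n\}/2$. □

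The sequence can be repeated with new $\theta_i$, so the bound also holds in the amortized sense.

The second bound needs neither real inputs nor an exact output value. It assumes the online matrix-vector (OMv) conjecture [22], which states the following for every $\varepsilon>0$. No word-RAM algorithm can preprocess an $n\times n$ Boolean matrix in polynomial time and then multiply it by $n$ Boolean vectors, answering each before the next arrives, in $O(n^{3-\varepsilon})$ total time.

**Theorem 5.2 (Finite Precision).** *Assume the OMv conjecture, and let $0<\varepsilon<1$. Consider instances with $m=n+1$, all $\tau_i=1/2$, and rational data of $O(\log n)$ bits. No word-RAM algorithm with polynomial preprocessing can report, in $O(n^{1-\varepsilon})$ amortized time per change, whether an optimal assortment offers the single product of the last nest.*

*Proof.* Let $M$ be the matrix. By padding, we may assume that its first column is zero. Given $\xi\in\{0,1\}^n$, we must decide for each $\ell$ whether $s_\ell=\sum_i\xi_iM_{i\ell}$ is zero.

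For $i\le n$, let nest $i$ be the template with each $y_j$ increased by $M_{ij}/10$. This moves each revenue by at most $1/10$, preserves their order, and leaves $r_1$ unchanged. The last nest has one product, of weight 1. When $\xi$ arrives, set $v_{1i}=1+\theta\xi_i$ for $i\le n$, where $\theta=1/(20n)$.

At $z_\ell$, cutoff $j\ge1$ in nest $i$ now has value

$$\frac{j^2(2\ell-j)+M_{ij}/10+\theta\xi_i(2\ell-1)}{\sqrt{j^2+\theta\xi_i}}.$$

This differs from (4) by at most $n\theta+1/10+2n\theta=1/4$. So cutoff $\ell$ remains the best, and

$$\sum_{i\le n}H_i(z_\ell)=C_\ell-\gamma_\ell s_\ell,\qquad\gamma_\ell=\frac1{10}\Big(\frac1\ell-\frac1{\sqrt{\ell^2+\theta}}\Big)=\Omega(n^{-4}),$$

where, with $|\xi|=\sum_i\xi_i$,

$$C_\ell=(n-|\xi|)\ell^2+|\xi|\,\frac{\ell^3+\theta(2\ell-1)}{\sqrt{\ell^2+\theta}}+\frac1{10\ell}\sum_iM_{i\ell}.$$

We precompute the column sums of $M$. In polylogarithmic time, we can then find a positive rational $v_0$ of $O(\log n)$ bits with $C_\ell-\gamma_\ell<v_0z_\ell<C_\ell$. Install this $v_0$, and give the last product revenue $z_\ell$, so that $H_m(z)=(z_\ell-z)^+$.

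If $s_\ell=0$, then $\Phi(z_\ell)>0$, so $Z^*>z_\ell$, and by Lemma 2.1 no optimal assortment offers the last product. If $s_\ell\ge1$, then $Z^*<z_\ell$, and every optimal assortment offers it. Each vector is thus processed with $O(n)$ changes. The assumed algorithm would process all $n$ vectors in $O(n^{3-\varepsilon})$ time, contradicting the conjecture. □
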